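# ON THE AMOUNT OF INDEPENDENCE IN THE DEVIATION INEQUALITIES OF TALAGRAND AND LEDOUX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how far independence can be relaxed to $k$-wise independence in the deviation inequalities for product measures. Consider $n$ variables in $[-1,1]$ with arbitrary marginals, any $n-m$ of which are independent. Talagrand's inequality for convex Lipschitz functions holds with numerical constants up to $m=n^{5/6+o(1)}$, whereas Ledoux's inequality for separately convex Lipschitz functions holds only up to $m=n^{2/3+o(1)}$. Beyond these values we construct counterexamples from linear codes. For $k$-wise independent symmetric signs, the two thresholds are $k=n/2-n^{3/4+o(1)}$ and $k=n/2-n^{1/2+o(1)}$. For bounded centered empirical processes, the threshold is $m$ of order $\sqrt n$.

## 1. Introduction. Counterexamples from linear codes

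Let $P$ be a product probability measure on $[-1,1]^n$, and let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz for the Euclidean norm $|\cdot|$. When $f$ is convex with median $M$, a theorem of Talagrand (1988), (1995) gives

$$P(|f-M|\ge t)\le 4e^{-t^2/16},\qquad t\ge0. \tag{1.1}$$

By iterating one-dimensional Poincaré and logarithmic Sobolev inequalities, Ledoux (1996) obtained bounds that only require $f$ to be *separately convex*, that is, convex in each variable. After rescaling, his Theorem 1.1 and Corollary 1.3 yield

$$\operatorname{Var}_P(f)\le4,\qquad P\Big(f\ge\int f\,dP+t\Big)\le e^{-t^2/8},\quad t\ge 0. \tag{1.2}$$

He suggested that the method might reach some dependent variables as well. Inequalities of type (1.1) are known under contraction, mixing and Dobrushin conditions (Marton (1996), Samson (2000), Paulin (2014)).

We consider instead *$k$-wise independent* variables, meaning that any $k$ of them are independent. Linear functions of such variables are well understood: a Gaussian bound at level $t$ needs only $k$ of order $t^2$ (Bellare and Rompel (1994), Schmidt et al. (1995); see also Bun and Steinke (2014), Pass and Spektor (2017), Skorski (2022)). Benjamini et al. (2012) studied the value of $k$ required by particular Boolean functions, drawing their examples from codes. The closest results to ours concern covering radii in the Hamming metric (Tietäväinen (1990), Navon and Samorodnitsky (2009), Bazzi (2017)). We know of no earlier work that locates the value of $k$ at which (1.1) or (1.2) breaks down.

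Our purpose is to locate both values. They turn out to be different. Set

$$\Delta_c(n,k)=\sup\ \mathbb E\big|f(X)-\mathbb Ef(X)\big|,$$

where $X$ ranges over the $k$-wise independent vectors in $[-1,1]^n$ and $f$ over the convex 1-Lipschitz functions on $\mathbb R^n$. Define $\Delta_s(n,k)$ in the same way with separately convex functions. A superscript $\pm$ restricts the $X_i$ to be symmetric signs. Throughout, $K$ is a positive numerical constant that may change at each occurrence.

**THEOREM 1.1.** *Let $2\le k<n$, $m=n-k$ and $L=\log(en/m)$. Then*

$$\frac1K\Big(1+\frac{m^3}{L\,n^{5/2}}\Big)\le\Delta_c(n,k)\le K\Big(1+\frac{L\,m^3}{n^{5/2}}\Big),$$

$$\frac{m^{3/2}}{K\sqrt L\,n}-K\log n\le\Delta_s(n,k)\le K\Big(1+\frac{\sqrt L\,m^{3/2}}{n}\Big).$$

**THEOREM 1.2.** *Let $2\le k\le n/2-1$, $j=n/2-k$ and $L=\log(en/j)$. Then*

$$\frac1K\Big(1+\frac{j^2}{L\,n^{3/2}}\Big)\le\Delta^\pm_c(n,k)\le K\Big(1+\frac{j^2}{n^{3/2}}\Big),$$

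$$\frac{j}{K\sqrt{Ln}}-K\log n\le\Delta^\pm_s(n,k)\le K\Big(1+\frac j{\sqrt n}\Big).$$

The upper bounds come with Gaussian tails (Theorems 2.1 and 3.1). Thus (1.1) holds, with other numerical constants, for $m\le n^{5/6}(\log n)^{-1/3}$, and fails for $m\gg n^{5/6}(\log n)^{1/3}$. The deviation inequality in (1.2) holds in the same sense for $m\le n^{2/3}(\log n)^{-1/3}$, and fails for $m\gg n^{2/3}\log n$.

At $m\asymp n^{3/4}$, for instance, all convex 1-Lipschitz functions concentrate at scale one, while a separately convex one may fluctuate by order $n^{1/8}/\sqrt{\log n}$. For $k\le0.99n$, even convex functions can fluctuate by order $\sqrt n$, the order of the diameter of the cube. Our convex examples are norms, so the deviation inequality for random series in Banach spaces ((1.9) in Ledoux (1996)) has the same thresholds as (1.1).

We do not close the logarithmic gaps. Note also that Theorem 1.1 is a worst case over the marginals. In the examples they are uniform on a number of points of order $n/m$.

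The positive results cannot be obtained by extending Ledoux's functional inequalities, because these already fail for $k=n-1$. Let $X$ be uniform on $\{x\in\{-1,1\}^n:\prod_i x_i=1\}$. The function $|x|^2/2-\prod_i x_i$ is constant with zero gradient on this set, and its pure second derivatives equal 1. Add a small multiple of a smooth compactly supported function that equals 1 near one point of the set and 0 near the others. The sum is separately convex and has positive variance, although its gradient vanishes almost surely.

In Section 2 we therefore iterate a different one-dimensional inequality, of Nash type, and deduce that a very small perturbation of $X$ has a density bounded in $L^2$. Section 3 treats signs, and Section 4 treats empirical processes and the Hamming distance.

We begin with the lower bounds. Two exponents appear for a geometric reason. If the points of the support are at mutual distance of order $r$, a convex function can distinguish them by $r^2/\sqrt n$, and a separately convex function by $r$.

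**LEMMA 1.3.** *Let $S=-S\subset[-1,1]^n$, $n\ge2$, be a finite set of at least 20 points at mutual distances at least $2r$. Let $X$ be uniform on $S$, and assume that its coordinates are pairwise independent. There are a 1-Lipschitz norm $f$ and a 1-Lipschitz separately convex function $g$ on $\mathbb R^n$ such that*

$$\mathbb E|f(X)-\mathbb Ef(X)|\ge\frac{r^2}{K\sqrt n}-K,\qquad \mathbb E|g(X)-\mathbb Eg(X)|\ge\frac rK-K\log n.$$

*Proof.* We may assume $r\ge4$. Note that $r\le\sqrt n$. Put $R^2=\mathbb E|X|^2$. By pairwise independence,

$$\mathbb E(|X|-R)^2\le R^{-2}\operatorname{Var}(|X|^2)\le R^{-2}\sum_i\mathbb EX_i^4\le1.$$

Hence $\{s\in S\setminus\{0\}:\big||s|-R\big|\le2\}$ has probability at least $7/10$. This set is a union of antipodal pairs, each of probability at most $1/10$. Split it into symmetric sets $A,A'$ of probability at least $1/4$ each. If the values of a function on one of these sets exceed its values on the other by at least $a$, its mean absolute deviation is at least $a/4$.

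Define the 1-Lipschitz norm

$$f(x)=\frac12|x|+\frac12\max_{s\in A}\frac{\langle x,s\rangle}{|s|}.$$

On $A$ we have $f(x)=|x|\ge R-2$. For $x\in A'$ and $s\in A$,

$$2\big(|x||s|-\langle x,s\rangle\big)=|x-s|^2-(|x|-|s|)^2\ge4r^2-16\ge2r^2.$$

As $|s|\le\sqrt n$, we get $f\le R+2-r^2/(2\sqrt n)$ on $A'$. This proves the first assertion.

For the second, we may assume $r\ge K\log n$ with $K$ large. Let $\chi(v)=e^{-1/(1-v)}$ for $v<1$ and $\chi(v)=0$ otherwise, and set

$$u(x)=-r\sum_{s\in A}\chi\big(|x-s|^2/r^2\big).$$

This function is smooth and vanishes, with all its derivatives, outside the disjoint open balls $B(s,r)$, $s\in A$. In such a ball write $z=(1-|x-s|^2/r^2)^{-1}$. Since $\chi'=-z^2e^{-z}$ and $\chi''\le z^4e^{-z}$, we have $|\nabla u|\le2$ and

$$\partial_i^2u\ge\frac2r\,z^2e^{-z}\Big(1-\frac{2z^2(x_i-s_i)^2}{r^2}\Big).$$

If $|x_i|\le1$, the right side is negative only when $z>r/3$. It is then at least $-16z^4e^{-z}/r^3\ge-1/\sqrt n$, by the assumption on $r$. If $|x_i|>1$, we use $|x_i-s_i|\le r$ to bound it below by $-4z^4e^{-z}/r\ge-19/r$.

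To correct these two defects, consider the convex, 1-Lipschitz, $C^1$ functions

$$w_1(x)=\sqrt{n+|x|^2},\qquad w_2(x)=\sqrt{r^2+\operatorname{dist}(x,[-1,1]^n)^2}.$$

In the balls, $|x|\le2\sqrt n$ and $w_2^2\le2r^2$. Therefore, at these points,

$$\partial_i^2w_1\ge\frac n{(5n)^{3/2}}\ge\frac1{12\sqrt n},\qquad\text{and}\qquad \partial_i^2w_2\ge\frac{r^2}{w_2^3}\ge\frac1{3r}\quad\text{if }|x_i|>1.$$

It follows that $g=(u+12w_1+57w_2)/71$ is 1-Lipschitz. On each coordinate line it is $C^1$ and piecewise $C^2$ with nonnegative second derivative, so it is separately convex. On $A\cup A'$ we have $u=-(r/e)\mathbf 1_A$ and $w_2=r$, while $w_1$ varies by at most 4. The values of $g$ on $A'$ thus exceed those on $A$ by at least $(r/e-48)/71$. □

The sets $S$ are supplied by the Gilbert–Varshamov argument, applied simultaneously to a code and to its dual (cf. MacWilliams and Sloane (1977)). The weight of a vector is its number of nonzero entries.

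**LEMMA 1.4.** *Let $q$ be prime. Suppose that a uniform vector of $\mathbb F_q^n$ has weight at most $k$ with probability at most $e^{-\beta}$. Let $1\le d<n$ be an integer with $4d\log(enq/d)\le\beta$. Then there is a subspace $C\subset\mathbb F_q^n$ containing $(1,\dots,1)$, whose nonzero vectors have weight greater than $d$, and whose uniform element has $k$-wise independent uniform coordinates.*

*Proof.* Choose $h$ with $q^h\le e^\beta/3<q^{h+1}$, and let $H$ be a uniform $h\times n$ matrix over $\mathbb F_q$. The probability that some nontrivial combination of its rows has weight at most $k$ is at most $1/3$.

At most $q(enq/d)^d$ vectors lie within Hamming distance $d$ of a constant vector. The probability that a nonzero one belongs to $\ker H$ is at most

$$3q^2(enq/d)^de^{-\beta}\le3q^2(eq)^{-3}\le1/3.$$

Fix $H$ for which neither event occurs, and let $C=\ker H+\mathbb F_q(1,\dots,1)$. A nonzero vector of $C$ of weight at most $d<n$ is not constant, so it would produce the second event. If the projection of $C$ on some $k$ coordinates were not onto, a nonzero vector of weight at most $k$ would be orthogonal to $\ker H$. It would then lie in the row space of $H$ and produce the first event. □

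*Proof of the lower bounds in Theorems 1.1 and 1.2.* For Theorem 1.1, take a prime $q$ between $e^2n/m$ and $2e^2n/m$. A uniform vector has at least $m$ zeros with probability at most $\binom nmq^{-m}\le e^{-m}$, so we may take $\beta=m$. Embed $\mathbb F_q$ in $[-1,1]$ by $a\mapsto2a/q$, using the representatives $|a|<q/2$. For Theorem 1.2, take $q=2$, the embedding $a\mapsto(-1)^a$, and $\beta=j^2/n$, as Hoeffding's inequality permits.

In both cases put $d_0=c\beta/L$ and $d=\lfloor d_0\rfloor$, where $c\le1/20$ is a small numerical constant. We have $enq/d_0\le(2e/c)e^{3L}$. If $d\ge1$, it follows that

$$4d\log(enq/d)\le4d_0\log(enq/d_0)\le4c\beta\big(3+\log(2e/c)\big)\le\beta.$$

Let $S$ be the image in $[-1,1]^n$ of the code of Lemma 1.4. It is symmetric. It has more than $n\ge1/c\ge20$ points, since $1,X_1,\dots,X_n$ are nonzero orthogonal functions on it. Its points are at mutual distances at least $2r$, where $r^2=d_0/q^2$. In the two cases respectively,

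$$r^2\ge\frac{m^3}{KLn^2},\qquad r^2\ge\frac{j^2}{KLn}.$$

Now apply Lemma 1.3. In the convex case, its additive constant is absorbed by the bound $\Delta_c\ge\Delta_c^\pm\ge1$, which comes from $f(x)=x_1$. This bound also settles the case $d=0$, in which $r<1$. □

## 2. Nash inequalities and deviation bounds for arbitrary marginals

The upper bounds in Theorem 1.1 follow by integration from the next statement, since $\mathbb E|W|=2\mathbb EW_+$ for centered $W$.

**THEOREM 2.1.** *Let $X\in[-1,1]^n$ be $(n-m)$-wise independent, $1\le m\le n-2$. Put $D=m^3/n^2$ and $L=\log(en/m)$. Let $f$ be 1-Lipschitz on $\mathbb R^n$, and let $t\ge0$. If $f$ is convex,*

$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge KDL/\sqrt n+t\big)\le Ke^{-t^2/K}. \tag{2.1}$$

*If $f$ is separately convex,*

$$\mathbb P\big(f(X)\ge\mathbb Ef(X)+K\sqrt{DL}+t\big)\le Ke^{-t^2/K}. \tag{2.2}$$

Adding noise to $k$-wise independent variables is a familiar device (Navon and Samorodnitsky (2009), Haramaty et al. (2018)). To compare a convex function before and after the noise in both directions, we require that noise on *either half* of the coordinates already regularizes the law.

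Fix a partition of $\{1,\dots,n\}$ into sets $J_1,J_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both sizes are at least $n/3$. Let $P$ be a finitely supported product measure on $[-1,1]^n$, and let $X$ have density $\rho$ with respect to $P$. For $a=1,2$, let $Q_a$ be a Markov kernel on the coordinates in $J_a$, reversible for the corresponding marginal of $P$. It acts on functions of $n$ variables with the other coordinates frozen. Let $Y$ be obtained from $X$ by applying $Q_1$ and $Q_2$ independently.

**PROPOSITION 2.2.** *Assume that, for $a=1,2$,*

$$\|Q_a\rho\|_{L^2(P)}\le30, \tag{2.3}$$

*and that, for some $\kappa\ge0$ and all $y$, $|\xi|\le1$ and $\lambda\ge0$,*

$$\int e^{\lambda\langle\xi,x-y\rangle}Q_a(y,dx)\le e^{\lambda\kappa+\lambda^2}. \tag{2.4}$$

*Let $f$ be 1-Lipschitz and $t\ge0$. If $f$ is convex, with median $M$ under $P$, then*

$$\mathbb P(|f(X)-M|\ge2\kappa+t)\le Ke^{-t^2/K}. \tag{2.5}$$

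*If $f$ is separately convex, then*

$$\mathbb P(f(Y)\ge\mathbb Ef(Y)+60+t)\le30e^{-t^2/16}. \tag{2.6}$$

*Proof.* The density $Q_1Q_2\rho$ of $Y$ has $L^2$ norm at most 30. For separately convex $f$, (1.2) and the Cauchy–Schwarz inequality give $|\mathbb Ef(Y)-\int f\,dP|\le60$, and then (2.6).

Let $f$ be convex. In the same way, (1.1) gives

$$\mathbb P(|f(Y)-M|\ge t)\le60e^{-t^2/32}. \tag{2.7}$$

Letting $\lambda\to0$ in (2.4), we find $|\mathbb E(Y\mid X)-X|\le2\kappa$. Hence $f(X)\le\mathbb E(f(Y)\mid X)+2\kappa$. By Jensen's inequality and (2.7),

$$\mathbb E\exp\big((f(X)-M-2\kappa)_+^2/64\big)\le\mathbb E\exp\big((f(Y)-M)_+^2/64\big)\le K.$$

This bounds the upper tail.

For the lower tail, choose a subgradient $\xi(y)$ of $f$ at each $y$. Then $|\xi(y)|\le1$ and

$$f(X)\ge f(Y)-V_1-V_2,\qquad V_a=\sum_{i\in J_a}\xi_i(Y)(Y_i-X_i).$$

Write $\mathbb P_0$ for the law of the same construction when $X$ has law $P$. By reversibility, under $\mathbb P_0$ and given $Y$, the vector $X_{J_1}$ has law $Q_1(Y_{J_1},\cdot)$. So (2.4) yields $\mathbb P_0(V_1\ge\kappa+t)\le e^{-t^2/4}$.

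Now $V_1$ is a function of $(X_{J_1},Y)$. By reversibility of $Q_2$, the law of this pair has density $(Q_2\rho)(x_{J_1},y_{J_2})$ with respect to its law under $\mathbb P_0$. Since $(X_{J_1},Y_{J_2})$ has law $P$ under $\mathbb P_0$, this density has $L^2$ norm at most 30. Thus $\mathbb P(V_1\ge\kappa+t)\le30e^{-t^2/8}$. The same holds for $V_2$, and (2.7) completes the proof. □

We next construct the noise in dimension one. Let $\mu$ be a probability measure on $[-1,1]$ with finite support $x_1<x_2<\cdots$. Put $F_l=\mu([-1,x_l])$, $a_l=\min(F_l,1-F_l)$ and $a_0=0$. Consider the birth and death chain with generator

$$\mathcal Lg(x_l)=\frac1{\mu(\{x_l\})}\Big(a_l\frac{g(x_{l+1})-g(x_l)}{x_{l+1}-x_l}-a_{l-1}\frac{g(x_l)-g(x_{l-1})}{x_l-x_{l-1}}\Big),$$

where terms with a missing neighbor are omitted. It is reversible for $\mu$, with Dirichlet form

$$\mathcal E(g)=-\int g\mathcal Lg\,d\mu=\sum_la_l\frac{(g(x_{l+1})-g(x_l))^2}{x_{l+1}-x_l}.$$

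For $g(x)=x$ we have $|\mathcal Lg|\le1$, because $|a_l-a_{l-1}|\le\mu(\{x_l\})$. The semigroup $T_t=e^{t\mathcal L}$ therefore satisfies

$$\Big|\int y\,T_t(x,dy)-x\Big|\le t,\qquad\iint(x-y)^2\,T_t(x,dy)\,\mu(dx)\le2t. \tag{2.8}$$

For the second bound, note that by stationarity the integral equals $2\iint x(x-y)T_t(x,dy)\mu(dx)$.

Whatever $\mu$ may be, this chain satisfies an inequality of the type introduced by Nash (1958) on a quarter of the mass.

**LEMMA 2.3.** *For every integer $p\ge1$ there is a function $0\le\theta\le1$ with $\int\theta\,d\mu=1/4$ such that, for all $g\ge0$,*

$$\int\theta g^2\,d\mu\le\frac{\mathcal E(g)}{2p^2}+4p\Big(\int g\,d\mu\Big)^2. \tag{2.9}$$

*Proof.* Let $G$ be the quantile function of $\mu$. Cut $(1/4,3/4)$ into $2p$ open intervals of length $1/(4p)$. The total variation of $G$ is at most 2, so we can select $p$ of these intervals on each of which $G$ varies by at most $2/p$.

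For a selected interval $I$, let $\mathcal E_I(g)$ be the part of the sum $\mathcal E(g)$ over the indices with $F_l\in I$. These indices have $a_l\ge1/4$. By the Cauchy–Schwarz inequality, the squared oscillation of $g\circ G$ on $I$ is at most $(8/p)\mathcal E_I(g)$. A variance is at most a quarter of the squared oscillation, and so

$$\int_I(g\circ G)^2\le\frac{\mathcal E_I(g)}{2p^2}+4p\Big(\int_Ig\circ G\Big)^2.$$

Sum over the selected intervals, using $g\ge0$. This gives (2.9), with $\theta(x)$ the proportion of $\{G=x\}$ that these intervals cover. □

We now iterate (2.9). The independence assumption is used above all to control its last term. Setting positivity of a density against the absence of low degrees in its expansion is the idea behind the bounds of Friedman (1992) and Bierbrauer (1995) for orthogonal arrays.

**PROPOSITION 2.4.** *There is a numerical $\varepsilon_0>0$ with the following property. Let $m\ge1$ and $\varepsilon=m/n\le\varepsilon_0$, and let $D,L$ be as in Theorem 2.1. Let $X\in[-1,1]^n$ be $(n-m)$-wise independent, with finitely supported marginals $\mu_i$ whose atoms all have mass at least $\varepsilon^9$. Let $\rho$ be its density with respect to $P=\bigotimes_i\mu_i$. For $|J|\ge n/3$, let $T_t^J$ be the product of the above semigroups over the coordinates in $J$. Then*

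$$\|T_\tau^J\rho\|_{L^2(P)}\le30\qquad\text{for}\quad\tau=K(DL+1)/n.$$

*Proof.* Put $\rho_t=T_t^J\rho$ and $N=N(t)=\|\rho_t\|_2^2\ge1$. Each $\rho_t$ is again the density of an $(n-m)$-wise independent vector with marginals $\mu_i$. This has two consequences.

First, the probability of a point is at most that of its first $n-m$ coordinates, so

$$\rho_t\le\varepsilon^{-9m}. \tag{2.10}$$

Second, in the orthogonal Hoeffding decomposition $\rho_t=\sum_I\rho_{t,I}$, we have $\rho_{t,\emptyset}=1$ and $\rho_{t,I}=0$ for $1\le|I|\le n-m$. Integration $E_i$ in the $i$-th variable retains exactly the terms with $i\notin I$. Hence

$$\sum_{i=1}^n\|E_i\rho_t\|_2^2=\sum_I(n-|I|)\|\rho_{t,I}\|_2^2\le n+mN=nN\gamma,\qquad\gamma=\varepsilon+\frac1N. \tag{2.11}$$

Apply (2.9) to $\rho_t$ in each coordinate $i\in J$, integrate over the other coordinates, and sum. Let $\mathcal E^J$ be the Dirichlet form of $T^J_t$, and put $\Theta(x)=\sum_{i\in J}\theta_i(x_i)$. By (2.11),

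$$\int\Theta\rho_t^2\,dP\le\frac{\mathcal E^J(\rho_t)}{2p^2}+4p\,nN\gamma. \tag{2.12}$$

Hoeffding's inequality gives $P(\Theta<n/24)\le e^{-n/96}$. Choose $\varepsilon_0\le1/900$ so small that $\varepsilon^{-18m}e^{-n/96}\le1/2$. This is possible because $n\ge1/\varepsilon$ and $\varepsilon\log(1/\varepsilon)\to0$. By (2.10), the left side of (2.12) is at least $(n/24)(N-1/2)\ge nN/48$.

Suppose $N\ge900$. Then $\gamma\le1/400$, and we may take $p=\lfloor1/(400\gamma)\rfloor\ge1/(800\gamma)$. The last term of (2.12) is at most $nN/100$. Consequently, for a numerical $c>0$,

$$-N'(t)=2\mathcal E^J(\rho_t)\ge\frac{c\,nN}{(\varepsilon+1/N)^2}.$$

The function $N$ is nonincreasing, and $\log N(0)\le9mL$ by (2.10). If $N(\tau)>900$, integration over $[0,\tau]$ yields

$$cn\tau\le\int_1^{N(0)}\Big(\varepsilon+\frac1s\Big)^2\frac{ds}s\le2\varepsilon^2\log N(0)+1\le18DL+1.$$

This is false for the stated $\tau$ once $K$ is large enough. □

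*Proof of Theorem 2.1.* If $\varepsilon=m/n>\varepsilon_0$, both assertions hold for large $K$, because $f$ varies by at most $2\sqrt n$ on the cube. Assume $\varepsilon\le\varepsilon_0$. The coordinates within each $J_a$ are then independent.

We shall use the following observation. Let $W\in[-2,2]^n$ have independent coordinates within each $J_a$. The Cauchy–Schwarz inequality and the bound $e^u\le1+2u$ on $[0,1]$ give $\mathbb Ee^{|W|^2/8}\le e^{\mathbb E|W|^2/4}$. Therefore

$$\mathbb P\big(|W|\ge(2\mathbb E|W|^2)^{1/2}+t\big)\le e^{-t^2/8}. \tag{2.13}$$

We first discretize. Put $\delta=\varepsilon^3=D/n$, and partition $[-1,1]$ into at most $3/\delta$ intervals of length at most $\delta$. For each $i$, call an interval rare if it contains $X_i$ with probability less than $\delta^3$. The rare intervals have total probability at most $3\delta^2<1$. Map each of the other intervals to one of its own points, and map all rare intervals to one of the points so chosen. Let $\bar X_i$ be the image of $X_i$. Then $\bar X$ satisfies the assumptions of Proposition 2.4, and

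$$\mathbb E|X-\bar X|^2\le n(\delta^2+12\delta^2)=13D^2/n. \tag{2.14}$$

Apply Proposition 2.2 to $\bar X$ with $Q_a=T_\tau^{J_a}$. Condition (2.3) is Proposition 2.4. Condition (2.4) holds with $\kappa=\tau\sqrt n$, by (2.8) and Hoeffding's lemma.

For convex $f$, combining (2.5), (2.13) and (2.14) gives

$$\mathbb P\big(|f(X)-M|\ge K(DL+1)/\sqrt n+t\big)\le Ke^{-t^2/K}.$$

By integration, $|\mathbb Ef(X)-M|\le K(1+DL/\sqrt n)$. A numerical shift of $t$ only changes $K$, so (2.1) follows.

For separately convex $f$, write

$$f(X)-\mathbb Ef(X)\le f(Y)-\mathbb Ef(Y)+|X-Y|+\mathbb E|X-Y|. \tag{2.15}$$

By (2.8), (2.14) and $D\le n$, we have $\mathbb E|X-Y|^2\le K(DL+1)$. Inequality (2.2) now follows from (2.6) and from (2.13) applied to $W=X-Y$. □

## 3. Deviation inequalities for random signs

For signs, roughly half as much independence is enough, and a noise with dependent coordinates removes the logarithm from the upper bounds. The next result completes the proof of Theorem 1.2.

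**THEOREM 3.1.** *Let $X_1,\dots,X_n$ be $k$-wise independent symmetric signs, where $k\ge2$ and $j=n/2-k\ge1$. Then (2.1) and (2.2) hold with $DL$ replaced by $j^2/n$.*

*Proof.* As before, we may assume $j\le n/100$. Fix $J=J_a$, and put $n'=|J|\ge n/3$ and $d=\lceil96j^2/n\rceil\le n/6$. Let $\mathcal A$ be the adjacency operator of $\{-1,1\}^n$, and let $\mathcal A_J$ be the part of it that comes from the coordinates in $J$. Norms and inner products refer to the uniform probability measure.

The first step is the covering argument of Friedman and Tillich (2005), in the form given by Navon and Samorodnitsky (2009). Set $\Lambda=\sqrt{d(n'-d+1)}\ge4j$. Give each subset of $J$ of size $d$ the weight 1, each subset of size $d-1$ the weight $\Lambda/d$, and all other subsets the weight 0. Normalize these weights to a probability distribution $b$. Checking the two levels shows that $\mathcal A_Jb\ge\Lambda b$ pointwise.

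Flip the signs of $X$ in an independent random set of law $b$, and let $F$ be the resulting density. Convolution commutes with $\mathcal A_J$ and preserves positivity, so

$$\mathcal AF\ge\mathcal A_JF\ge4jF\ge0. \tag{3.1}$$

The function $F$ has mean 1 and no Walsh coefficients of degrees $1,\dots,k$. In degree $l$, the operator $\mathcal A$ has eigenvalue $n-2l$. If $\mathcal A_+$ denotes its spectral positive part, then

$$4j\|F\|_2^2\le\langle F,\mathcal AF\rangle\le\langle F,\mathcal A_+F\rangle\le n+2j\|F\|_2^2.$$

Thus $2j\|F\|_2^2\le n$ and $\langle F,\mathcal A_+F\rangle\le2n$.

One further flip turns this into a numerical bound. Since $|\mathcal A|=2\mathcal A_+-\mathcal A$ and $\langle F,\mathcal AF\rangle\ge0$,

$$\|\mathcal AF\|_2^2\le n\langle F,|\mathcal A|F\rangle\le4n^2.$$

Let $Q_a$ consist of the flips of law $b$, followed by the flip of one independent uniform coordinate of $J$. This kernel is symmetric. If $\rho$ is the density of $X$, then (3.1) gives $\|Q_a\rho\|_2=\|\mathcal A_JF\|_2/n'\le6$. This proves (2.3).

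It remains to check (2.4). The set $U$ of coordinates whose sign is finally changed has size at most $d+1$, and is uniform given its size. Condition on this size. The indicators $\mathbf 1_{\{i\in U\}}$ are then negatively associated (Joag-Dev and Proschan (1983)). In particular,

$$\mathbb E\prod_i\varphi_i(\mathbf 1_{\{i\in U\}})\le\prod_i\mathbb E\varphi_i(\mathbf 1_{\{i\in U\}})$$

whenever the $\varphi_i\ge0$ are all nondecreasing or all nonincreasing.

The variable in (2.4) is $\sum_{i\in U}c_i$, where $c_i=-2\xi_iy_i$ and $\sum_i c_i^2\le4$. Its mean is at most $\kappa=2(d+1)/\sqrt{n/3}$. Separate the positive and negative $c_i$ by the Cauchy–Schwarz inequality. Then apply the product bound and Hoeffding's lemma to each group. The centered Laplace transform is at most $\exp(\lambda^2\sum_i c_i^2/4)\le e^{\lambda^2}$, which proves (2.4).

Since $\kappa\le K(1+j^2/n)/\sqrt n$, the convex case follows from (2.5), the median being replaced by the mean as before. Since $|X-Y|^2\le8(d+1)\le K(1+j^2/n)$, the separately convex case follows from (2.6) and (2.15). □

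## 4. Empirical processes and the Hamming distance

The exponents $5/6$ and $2/3$ rely on the possibility of moving a real variable by a small amount. On abstract spaces the threshold drops to $m\asymp\sqrt n$, and the proofs are more elementary.

Let $X_1,\dots,X_n$ take values in a measurable space. Let $\mathcal F$ be a countable class of measurable functions with $|f|\le1$ and $\mathbb Ef(X_i)=0$ for all $i$. Put

$$Z=\sup_{f\in\mathcal F}\Big|\sum_if(X_i)\Big|,\qquad\sigma^2=\sup_{f\in\mathcal F}\sum_i\mathbb Ef^2(X_i),$$

and exclude the trivial case $\sigma=0$. For independent variables, Corollary 2.6 of Ledoux (1996), originally due to Talagrand (1996), states that

$$\mathbb P(Z\ge\mathbb EZ+t)\le3\exp\Big(-\frac tK\log\Big(1+\frac tv\Big)\Big),\qquad t\ge0, \tag{4.1}$$

with $v=\sigma^2+\mathbb EZ$.

**THEOREM 4.1.** *Let $1\le m\le n/2-1$. If the $X_i$ are $(n-m)$-wise independent, then (4.1) holds with*

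$$v=\sigma^2+\Big(1+\frac{m^2}n\Big)\mathbb EZ.$$

*Conversely, there is an $(n-m)$-wise independent example with $\sigma^2\le1$, $\mathbb EZ\le n$ and $\mathbb P(Z\ge\mathbb EZ+m/4)\ge1/4$. In particular, for $m\ge\sqrt n$, the coefficient of $\mathbb EZ$ has the best possible order.*

*Proof.* Choose an independent uniform set $I$ of $m+1$ indices. Replace the $X_i$, $i\in I$, by fresh independent variables with the same laws. Call the result $Y$, and let $Z'$ be the corresponding supremum. Given $I$, the vector $Y$ has the product law, so $Y$ is independent of $I$. Also, given $I$, each single $X_i$ with $i\in I$ is independent of $Y$, because $|I^c\cup\{i\}|=n-m$. With $\varepsilon=(m+1)/n\le1/2$, we obtain

$$\mathbb E\Big(\sum_if(Y_i)\Bigm|X\Big)=(1-\varepsilon)\sum_if(X_i),\qquad\mathbb E\Big(\sum_if(X_i)\Bigm|Y\Big)=(1-\varepsilon)\sum_if(Y_i).$$

Hence $(1-\varepsilon)Z\le\mathbb E(Z'\mid X)$ and $(1-\varepsilon)\mathbb EZ'\le\mathbb EZ$.

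Since $\mathbb EZ'\le2\mathbb EZ$, the independent case gives $\mathbb P(Z'\ge\mathbb EZ'+t)\le3e^{-\psi(t)}$. Here $\psi(t)=(t/K)\log(1+t/v)$, with $v$ as in the theorem and $K\ge1$. Suppose $\psi(t)\ge1$. As $\psi(s)/s$ is increasing,

$$\mathbb E(Z'-\mathbb EZ'-t)_+\le3\int_t^\infty e^{-s\psi(t)/t}\,ds\le3te^{-\psi(t)}.$$

The inequalities of Jensen and Markov yield $\mathbb P((1-\varepsilon)Z\ge\mathbb EZ'+2t)\le3e^{-\psi(t)}$. Using $(1-\varepsilon)^{-2}\le1+6\varepsilon$, we deduce

$$\mathbb P(Z\ge\mathbb EZ+6\varepsilon\mathbb EZ+4t)\le3e^{-\psi(t)}.$$

Now $\psi(t)\ge1$ forces $t^2\ge v$, and $Z\le n$ gives $\varepsilon\mathbb EZ\le2\sqrt v\le2t$. Thus $\mathbb P(Z\ge\mathbb EZ+16t)\le3e^{-\psi(t)}$. This bound is trivial when $\psi(t)<1$, and the first assertion follows by changing $K$.

For the converse, take a prime $q\ge n$. Let $C\subset\mathbb F_q^n$ be the Reed–Solomon code formed by the values, at $n$ distinct points, of the polynomials of degree less than $n-m$. A uniform word $c\in C$ has $(n-m)$-wise independent uniform coordinates, and distinct words differ in more than $m$ places. Choose $A\subset C$ of probability between $1/4$ and $3/4$. Put $X_i=(i,c_i)$, and let $\mathcal F$ consist of the functions

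$$f_s(i,a)=\mathbf 1_{\{a=s_i\}}-1/q,\qquad s\in A.$$

Then $\sigma^2\le n/q\le1$. If $c\in A$, we have $Z=n-n/q$. Otherwise,

$$Z\le\max(n-m-1-n/q,\ n/q)\le n-n/q-m.$$

Therefore $Z\ge\mathbb EZ+m/4$ on $\{c\in A\}$. If (4.1) holds with $v=\sigma^2+\alpha\mathbb EZ$, the choice $t=m/4$ forces $1+\alpha\ge m^2/(Kn)$. □

The same two constructions settle the Hamming distance. If $g$ is 1-Lipschitz for this distance, then $|g(X)-g(Y)|\le m+1$. On the other hand, the distance to $A$ vanishes on $A$ and exceeds $m$ on $C\setminus A$. Concentration at scale $\sqrt n$, as in (4.3) of Ledoux (1996), thus holds uniformly over all spaces and marginals exactly when $m=O(\sqrt n)$.
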